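\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Uniqueness of complete Lyapunov functions]{Uniqueness of complete Lyapunov functions with prescribed orbital derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a complete Lyapunov function is determined, up to an additive constant, by its orbital derivative. For dissipative $C^1$ vector fields on connected open subsets of $\R^n$ this is true for functions of class $C^n$. If the vector field is $C^{1+\alpha}$, only the neutral directions of the dynamics count: uniqueness holds in $C^s$, $s\ge1$, as soon as $s>d$, where $d$ bounds the number of zero Lyapunov exponents of ergodic measures transverse to the flow. For all $2\le d\le n$ we construct a $C^\infty$ vector field of this kind for which uniqueness fails in every class $C^s$ with $1\le s<d$. The borderline case $s=d<n$ is left open.
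\end{abstract}

\maketitle

\section{Introduction}

The phase space of an autonomous differential equation splits into the chain recurrent set and a region where the flow is gradient-like. A complete Lyapunov function records this splitting in one scalar quantity. It falls along every orbit in the gradient-like region, and its values on the chain recurrent set label the chain transitive components. Such functions go back to Auslander \cite{Aus} and Conley \cite{Con}. Noncompact spaces were treated by Hurley \cite{Hur98}, and smooth functions were obtained in \cite{BS,FP,HS}.

Several numerical methods search for a complete Lyapunov function $\tau$ by solving the linear equation $\dot\tau=g$, where $\dot\tau$ is the orbital derivative. With this motivation, Giesl, Hafstein and Suhr \cite{GHS} proved that $\dot\tau$ can be made equal to any given negative function, as smooth as the vector field, on a compact set that avoids the chain recurrent set. We study the corresponding uniqueness question. If $\dot\tau$ is known on the whole phase space, is $\tau$ known up to a constant?

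On the basin of attraction of an equilibrium the answer is yes, by integration along orbits; cf.~\cite{Gie}. More generally, let the phase space be connected and all forward orbits relatively compact. The difference of two solutions is constant along orbits and on each chain transitive component, so it takes no more values than there are components. This settles the question when the components are countable. In general, however, they can form a Cantor set, and the difference may climb through this set as the Cantor staircase does.

We show that for dissipative systems in $\R^n$ the answer depends on smoothness. Functions of class $C^n$ are determined by their orbital derivative; this is a short consequence of the Morse--Sard theorem. Our first main result, Theorem \ref{T1}, replaces $n$ by a dynamical quantity when the vector field is $C^{1+\alpha}$. Uniqueness then holds in $C^s$, $s\ge 1$, for every $s$ larger than the number $d$ of zero Lyapunov exponents transverse to the flow. Expanding and contracting directions cost no derivatives, and no uniform hyperbolicity or domination is assumed. Our second main result, Theorem \ref{T2}, shows that the exponent $d$ cannot be lowered when $2\le d\le n$. The examples are $C^\infty$ flows whose chain transitive components are single equilibria. We do not decide the case $s=d<n$.

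The closest earlier arguments concern first integrals. Peixoto \cite{Pei} and Hurley \cite{Hur86} used Sard's theorem to exclude nonconstant $C^n$ first integrals for generic systems; see \cite{CDS} for a discussion of this restriction on smoothness. The Hausdorff measure version of the Morse--Sard theorem \cite{Mor} gives a threshold in terms of the dimension of the chain recurrent set, but hyperbolic directions contribute to that dimension. We show instead that the relevant components split into countably many families, each of which can be \emph{met} by about $\rho^{-d}$ balls of radius $\rho$, however large the components are. The proof uses Pesin theory and the Lyapunov--Perron method, in the spirit of Katok's work \cite{Kat} on measures without zero exponents. We then apply Yomdin's quantitative Sard theorem \cite{Yom} in each ball. The examples use the scaling behind Whitney's counterexample \cite{Whi}. The additional difficulty there is to make a function of Whitney's type invariant under a flow with totally disconnected chain recurrent set.

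Section \ref{def} contains the definitions and statements. The two theorems are proved in Sections \ref{proof1} and \ref{proof2}, and Section \ref{concl} concludes.

\section{Definitions \& Main Results}\label{def}

Throughout, $U\subset\R^n$ is open and connected, $X\colon U\to\R^n$ is at least $C^1$, and $\Phi$ is the local flow of $\dot x=X(x)$. The orbital derivative of a $C^1$-function $\tau$ is $\dot\tau:=\nabla\tau\cdot X$. For noninteger $s>1$, the class $C^s$ consists of the maps whose derivatives of order $\lfloor s\rfloor$ are locally H\"older with exponent $s-\lfloor s\rfloor$. Finite sets count as countable, and balls are closed unless stated otherwise.

\begin{definition}
Let $T>0$ and let $\e\colon U\to(0,\infty)$ be continuous. An {\bf $(\e,T)$-chain} from $p$ to $q$ is a sequence $p=p_0,\dots,p_k=q$, $k\ge1$, with
\[
|\Phi_{t_i}(p_i)-p_{i+1}|\le\e(\Phi_{t_i}(p_i))\qquad\text{for suitable }t_i\ge T,\quad 0\le i<k.
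\]
Write $p\sim q$ if for all $\e$ and $T$ there are such chains from $p$ to $q$ and from $q$ to $p$. The {\bf chain recurrent set} is $\mR_X:=\{p\,|\;p\sim p\}$. The classes of $\sim$ in $\mR_X$ are the {\bf chain transitive components}, or {\bf components} for short.
\end{definition}

We use the standard facts that the components are closed and invariant, and that $\mR_X$ contains the $\omega$-limit set of every relatively compact forward orbit.

\begin{definition}\label{D2}
A $C^s$-function $\tau\colon U\to\R$, $s\ge1$, is a {\bf complete $C^s$-Lyapunov function} if
\begin{itemize}
\item[(i)] $\tau$ is strictly decreasing along orbits in $U\setminus\mR_X$,
\item[(ii)] $\tau(\mR_X)$ is nowhere dense,
\item[(iii)] the nonempty sets $\tau^{-1}(t)\cap\mR_X$ are exactly the components, and
\item[(iv)] $\dot\tau(p)<0$ whenever $\nabla\tau(p)\ne0$.
\end{itemize}
\end{definition}

This is the notion of \cite{GHS}, except that we do not tie the smoothness of $\tau$ to that of $X$. A complete $C^\infty$-Lyapunov function always exists \cite{HS}.

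\begin{definition}
The vector field $X$ is {\bf dissipative} if $\mR_X$ is compact and every forward orbit has compact closure in $U$.
\end{definition}

\begin{remark}
Every system with a compact global attractor is dissipative. Without some assumption of this kind there is no uniqueness at all: for $X=(1,0)$ on $\R^2$ and any smooth $\psi$, the function $-x_1+\psi(x_2)$ is a complete Lyapunov function with orbital derivative $-1$.
\end{remark}

Let $X$ be dissipative. Then every component carries an ergodic invariant probability measure $\mu$. It has $n$ Lyapunov exponents, counted with multiplicity. Unless $\mu$ is the Dirac measure at an equilibrium, the direction of $X$ accounts for one zero exponent. We denote by $d(\mu)$ the number of zero exponents other than this one. For an equilibrium all zero exponents are counted.

\begin{definition}
A component $\Lambda$ is {\bf terminal} if it contains every point $p$ for which $\Phi_t(p)$ exists for all $t\le 0$ and $\dist(\Phi_t(p),\Lambda)\to0$ as $t\to-\infty$. The {\bf neutral dimension} $d(X)$ of a dissipative vector field is the least integer $d\ge0$ such that all but countably many terminal components carry an ergodic measure $\mu$ with $d(\mu)\le d$.
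\end{definition}

In particular $d(X)\le\max_\mu d(\mu)\le n$. We can now state the results.

\begin{thm}\label{T1}
Let $X$ be a dissipative $C^1$ vector field on a connected open set $U\subset\R^n$, and let $s\ge1$. Assume that
\begin{itemize}
\item[(a)] $s\ge n$, or
\item[(b)] $X$ is $C^{1+\alpha}$ for some $\alpha>0$, and $s>d(X)$.
\end{itemize}
Then any two complete $C^s$-Lyapunov functions with the same orbital derivative on $U$ differ by a constant. More generally, every $C^s$-function $h\colon U\to\R$ that satisfies $\dot h\equiv0$ and is constant on each component is constant.
\end{thm}

\begin{thm}\label{T2}
Let $2\le d\le n$ be integers. There are a dissipative $C^\infty$ vector field $X$ on $\R^n$ with $d(X)=d$, a complete $C^\infty$-Lyapunov function $\tau$, and a nonconstant function $h$ with the following properties.
\begin{itemize}
\item[(i)] Every component is a single equilibrium, and $\dot\tau<0$ on $\R^n\setminus\mR_X$.
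\item[(ii)] For every $1\le s<d$, the function $\tau+h$ is a complete $C^s$-Lyapunov function with the same orbital derivative as $\tau$.
\end{itemize}
\end{thm}

The case $d=n$ gives an exact answer on the integer scale used in \cite{GHS}.

\begin{cor}
Let $l,n\ge1$ be integers. The orbital derivative determines complete $C^l$-Lyapunov functions up to a constant, for all dissipative $C^l$ vector fields on connected open subsets of $\R^n$, if and only if $l\ge n$.
\end{cor}

\begin{remark}
\begin{itemize}
\item[(a)] By the last sentence of Theorem \ref{T1}, uniqueness does not depend on condition (iv) of Definition \ref{D2}. It holds equally for $C^s$-functions that are complete in Conley's weaker sense (i)--(iii).
\item[(b)] Let $X$ be dissipative with countably many equilibria. Then $d(X)\le n-1$. If moreover $n\ge2$ and $\operatorname{div}X<0$, then $d(X)\le n-2$, because the exponents of $\mu$ add up to $\int\operatorname{div}X\,d\mu<0$. For the Lorenz equations with any positive parameters, uniqueness therefore holds in $C^s$ for every $s>1$.
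\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{proof1}

We will find a terminal component in every level set of $h$ and show that most of them consist of critical points of $h$. Proposition \ref{P1} says that there are too few such components to supply an interval of values. It is deduced from Lemma \ref{L1}, which deals with components that pass close to one reference orbit.

\begin{prop}\label{P1}
Let $X$ be dissipative and $C^{1+\alpha}$ with $0<\alpha<1$. Let $d\ge0$ be an integer and $\beta>d$. The terminal components that carry an ergodic measure $\mu$ with $d(\mu)\le d$ can be divided into countably many families with the following property. For each family $\mF$ and all sufficiently small $\rho>0$ there are at most $\rho^{-\beta}$ balls of radius $\rho$, centred in $\mR_X$, such that every $\Lambda\in\mF$ meets one of them.
\end{prop}

We also need the following theorem of Yomdin \cite{Yom}; see also \cite{YC}.
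\begin{itemize}
\item[(Y)] Let $P$ be a polynomial of degree at most $k$ on $\R^n$, let $D$ be a ball of radius $\rho$, and let $\nu>0$. Then $\{P(x)\,|\;x\in D,\ |\nabla P(x)|\le\nu\}$ can be covered by $N(n,k)$ intervals of length $\nu\rho$, where $N(n,k)$ depends only on $n$ and $k$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T1}]
It suffices to prove the statement about $h$, since it applies to the difference of the two Lyapunov functions. Assume that the interval $I:=h(U)$ is not a point. Fix any complete Lyapunov function $\tau$.

\underline{\it 1$^{st}$ step: a terminal component in each level.}
Let $c\in I$ and $h(p)=c$. Every $q\in\omega(p)$ lies in the compact set $\mR_X\cap\{h=c\}$ and satisfies $\tau(q)\le\tau(p)$, with strict inequality if $p\notin\mR_X$. Hence $\tau$ attains a minimum $\kappa(c)$ on $\{h=c\}$, and the set $\Lambda_c$ of minimizers lies in the component $\tau^{-1}(\kappa(c))\cap\mR_X$. As $h$ is constant on this component, it equals $\Lambda_c$. In particular $\kappa\colon I\to\tau(\mR_X)$ is injective.

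If the backward orbit of a point $p$ tends to $\Lambda_c$, then $h(p)=c$ and $\tau(p)\le\kappa(c)$, so $p\in\Lambda_c$. Thus $\Lambda_c$ is terminal.

\underline{\it 2$^{nd}$ step: noncritical components.}
We claim that for each integer $k\ge1$ the set
\[
I_k:=\{c\in I\,|\;|\nabla h(p)|\ge1/k\text{ for some }p\in\Lambda_c\}
\]
is nowhere dense. Choose $r>0$ such that the closed $r$-neighbourhood $Q$ of $\mR_X$ lies in $U$ and $|\nabla h(q)-\nabla h(p)|\le1/(2k)$ whenever $p\in\mR_X$ and $|q-p|\le r$. Let $c,c'\in I_k$ with $|c-c'|\le r/(2k)$, and take $p\in\Lambda_c$ with $|\nabla h(p)|\ge1/k$. The line through $p$ with direction $\nabla h(p)$ contains a point $q$ with $h(q)=c'$ and $|q-p|\le2k|c-c'|$. Hence
\[
\kappa(c')-\kappa(c)\le\tau(q)-\tau(p).
\]
The roles of $c$ and $c'$ can be exchanged, and $\tau$ is uniformly continuous on $Q$. So $\kappa|_{I_k}$ is uniformly continuous. If $I_k$ were dense in an open interval $I'$, then $\kappa|_{I_k\cap I'}$ would extend to a continuous map from $I'$ to the compact nowhere dense set $\tau(\mR_X)$. Such a map is constant, which contradicts the injectivity of $\kappa$.

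\underline{\it 3$^{rd}$ step: critical components.}
By Baire's theorem we reach a contradiction once we show that
\[
I_0:=\{c\in I\,|\;\nabla h\equiv0\text{ on }\Lambda_c\}
\]
is a countable union of nowhere dense sets. In case (a), $I_0$ lies in the compact set $h(\mR_X\cap\{\nabla h=0\})$. This set has measure zero, as does the set of critical values of any $C^n$-function of $n$ variables \cite{Morse}.

In case (b) we may assume $\alpha<1$ and $s<\infty$. Let $D$ be a ball of small radius $\rho$ centred in $\mR_X$, and let $P$ be the Taylor polynomial of $h$ of degree $\lfloor s\rfloor$ at its centre. On $D$ we have $|h-P|\le C\rho^s$ and $|\nabla h-\nabla P|\le C\rho^{s-1}$, with $C$ independent of $D$. By (Y), the values of $h$ at its critical points in $D$ are covered by $N:=N(n,\lfloor s\rfloor)$ closed intervals of length $3C\rho^s$.

Apply Proposition \ref{P1} with $d=d(X)$ and $d<\beta<s$, and let $\mF$ be one of the families. If $c\in I_0$ and $\Lambda_c$ meets $D$, then $c$ is the value of $h$ at a critical point in $D$. Hence for all small $\rho$ the set $\{c\in I_0\,|\;\Lambda_c\in\mF\}$ is covered by finitely many closed intervals of total length at most $3CN\rho^{s-\beta}$. Its closure has measure zero, so it is nowhere dense. By the definition of $d(X)$, these countably many sets contain all but countably many points of $I_0$.
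\end{proof}

For the rest of the section $X$, $\alpha$ and $d$ are as in Proposition \ref{P1}. The map $f:=\Phi_1$ is $C^{1+\alpha}$ and restricts to a homeomorphism of $\mR_X$. Given $x\in\mR_X$, we write
\[
x_k:=f^k(x),\qquad A(k,j):=Df^{k-j}(x_j)\qquad(j,k\ge0).
\]
A \emph{splitting along $x$} is a sequence of decompositions $\R^n=E^-_k\oplus E^0_k\oplus E^+_k$ with $A(k,j)E^*_j=E^*_k$ for $*\in\{-,0,+\}$. The associated projections are $P^*_k$.

Let $\lambda,\e>0$, and let $u\ge0$ and $m\ge1$ be integers. A \emph{marking of type $(\lambda,\e,u,m)$} of a component $\Lambda$ consists of a point $x\in\Lambda$, a splitting along $x$, a linear isometry $J$ from $\R^u$ onto $E^+_0$, and a continuous map $\gamma\colon\{a\in\R^u\,|\;|a|\le1/m\}\to\Lambda$, subject to three conditions.
\begin{itemize}
\item[(M1)] $\|P^+_0\|\le m$, and $|\gamma(a)-x-Ja|\le|a|/(4m)$ for $|a|\le 1/m$.
\item[(M2)] Either $\dim E^0_0\le d$, or $\dim E^0_0\le d+1$, $X(x)\in E^0_0$ and $|X(x)|\ge1/m$.
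\item[(M3)] For all integers $T\ge m$ and $0\le j,k\le2T$,
\begin{align*}
\|A(k,j)P^-_j\|&\le e^{\e T}e^{-\lambda(k-j)}\quad\text{if }k\ge j,\\
\|A(k,j)P^+_j\|&\le e^{\e T}e^{-\lambda(j-k)}\quad\text{if }k\le j,\\
\|A(k,j)P^0_j\|&\le e^{\e T}.
\end{align*}
\end{itemize}

\begin{lemma}\label{L1}
Fix a type $(\lambda,\e,u,m)$. There are $C$ and $T_0$ such that the following holds for every integer $T\ge T_0$ and $\delta:=e^{-8\e T/\alpha}$. Let $\mathcal G$ be a family of marked components of this type, any two of which satisfy $|x-x'|\le\delta$ and $\|J-J'\|\le\delta$. Then there are at most $Ce^{d\lambda T}$ balls of radius $2e^{-\lambda T}$, centred in $\mR_X$, such that every member of $\mathcal G$ meets one of them.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P1}]
We use two results of smooth ergodic theory; see \cite{BP,Rue}. They are usually stated on compact manifolds, and we are in that setting after cutting off $X$ outside a neighbourhood of $\mR_X$ and regarding it as a vector field on a large torus. Let $\mu$ be an ergodic measure on $\mR_X$, and let $\lambda>0$ be smaller than the modulus of each of its nonzero exponents. Then $\mu$-almost every $x$ has the following properties.
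\begin{itemize}
\item[(O)] (Oseledets regularity.) The sums of the Oseledets spaces of the negative, zero and positive exponents form a splitting along $x$, with $X(x)\in E^0_0$. For every $\e'>0$ there is $L$ such that, for all $j,k\ge0$, the three norms in (M3) are at most
\[
Le^{\e'j-\lambda(k-j)}\ \ (k\ge j),\qquad Le^{\e'j-\lambda(j-k)}\ \ (k\le j),\qquad Le^{\e'j+\e'|k-j|},
\]
respectively.
\item[(U)] (Pesin's unstable manifold theorem.) There is a $C^1$ embedded disc through $x$, with tangent space $E^+_0$ at $x$, whose points $y$ satisfy $|\Phi_t(y)-\Phi_t(x)|\to0$ as $t\to-\infty$.
\end{itemize}

Let $\Lambda$ be terminal and carry an ergodic $\mu$ with $d(\mu)\le d$. Choose $\lambda$ as above and rational, and set
\[
\e:=\frac{\alpha(\beta-d)\lambda}{32n^2}.
\]
Choose $x\in\Lambda$ with (O) and (U). Unless $\mu$ is the Dirac measure at an equilibrium, we can also require $X(x)\ne0$. Since $\Lambda$ is terminal, it contains the disc in (U). Parametrize the disc near $x$ by a $C^1$-map $\gamma$ such that $\gamma(0)=x$ and $J:=D\gamma(0)$ is an isometry. Then (M1) and (M2) hold for large $m$. So does (M3), by (O) with $\e'=\e/5$. We have thus marked every component in question, using only countably many types. Let $\mF$ consist of the components of one type.

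The pairs $(x,J)$ range over a bounded set in a space of dimension $n+nu\le2n^2$. For $T\ge T_0$ we can therefore divide $\mF$ into at most $C_1\delta^{-2n^2}=C_1e^{(\beta-d)\lambda T/2}$ families to which Lemma \ref{L1} applies. Altogether we obtain at most $C_2e^{(\beta+d)\lambda T/2}$ balls of radius $2e^{-\lambda T}$. Given a small $\rho$, take the least $T$ with $2e^{-\lambda T}\le\rho$. The number of balls is then at most $C_3\rho^{-(\beta+d)/2}$, where the constants $C_i$ do not depend on $T$ or $\rho$. This is at most $\rho^{-\beta}$ for small $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
\underline{\it Prelude:}
Fix a reference member of $\mathcal G$. The symbols $x$, $x_k$, $J$, $A(k,j)$ and $P^*_k$ refer to its marking. In the first step we find in every member of $\mathcal G$ an orbit that follows the reference orbit up to time $2T$. The second step removes the flow direction. The third step shows that at time $T$ these orbits are exponentially close to a $d$-dimensional set.

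Put $B:=e^{\e T}$ and $r:=B^4\delta$. Then $r\le B^{-4/\alpha}$, so $r\le r^\alpha\le B^{-4}$. Define
\[
N_k(v):=f(x_k+v)-x_{k+1}-A(k+1,k)v .
\]
Since $\mR_X$ is compact, there is $C_0$, depending only on $X$ and $\alpha$, such that $|X|\le C_0$ on $\mR_X$ and, for large $T$ and $|v|,|v'|\le r$,
\begin{equation}\label{E1}
|N_k(v)-N_k(v')|\le C_0B^{-4}|v-v'|,\qquad|X(x_k+v)-X(x_k)|\le C_0|v|.
\end{equation}
Here and below, how large $T$ must be depends only on $X$, $\alpha$ and the type.

\underline{\it 1$^{st}$ step:}
We claim that every $\Lambda'\in\mathcal G$ contains a point $y$ with
\begin{equation}\label{E2}
|f^k(y)-x_k|\le8B\delta\qquad(0\le k\le2T).
\end{equation}
Let $x',J',\gamma'$ belong to the marking of $\Lambda'$. Consider the compact convex set of all $(a,v_0,\dots,v_{2T})\in\R^u\times(\R^n)^{2T+1}$ with $|a|\le4m\delta$ and $|v_k|\le8B\delta$. For large $T$ we have $4m\delta\le1/m$ and $8B\delta\le r$, so on this set we can define
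\[
b_0:=\gamma'(a)-x-Ja,\qquad b_j:=N_{j-1}(v_{j-1})\quad(1\le j\le2T).
\]
By (M1), \eqref{E1} and $N_k(0)=0$, we have for large $T$
\[
|b_0|\le\frac{|a|}{4m}+|x'-x|+\|J'-J\|\,|a|\le3\delta,\qquad
B\sum_{j=1}^{2T}|b_j|\le16C_0TB^{-2}\delta\le\delta .
\]
Define $(\hat a,\hat v_0,\dots,\hat v_{2T})$ by
\begin{align*}
J\hat a&:=-\sum_{j=0}^{2T}A(0,j)P^+_jb_j,\\
\hat v_k&:=\sum_{j=0}^{k}A(k,j)(P^-_j+P^0_j)b_j-\sum_{j=k+1}^{2T}A(k,j)P^+_jb_j .
\end{align*}
Conditions (M1) and (M3) give $|\hat a|\le3m\delta+\delta\le4m\delta$ and $|\hat v_k|\le6B\delta+2\delta\le8B\delta$. We thus have a continuous self-map of the convex set, and by Brouwer's theorem it has a fixed point. At the fixed point
\[
v_0=b_0+Ja=\gamma'(a)-x,\qquad v_{k+1}=A(k+1,k)v_k+N_k(v_k).
\]
Hence $y:=\gamma'(a)\in\Lambda'$ satisfies $f^k(y)=x_k+v_k$, which proves \eqref{E2}.

\underline{\it 2$^{nd}$ step:}
We claim that there is a subspace $F\subset E^0_T$ with $\dim F\le d$ such that every $\Lambda'\in\mathcal G$ contains a point $y$ with
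\begin{equation}\label{E3}
|f^k(y)-x_k|\le r\quad(0\le k\le2T),\qquad P^0_T(f^T(y)-x_T)\in F .
\end{equation}
In the first case of (M2) take $F:=E^0_T$. In the second case put $\xi:=X(x_T)\in E^0_T$ and $F:=E^0_T\cap\xi^\perp$. From $X(x)=A(0,T)P^0_T\xi$ we get $|\xi|\ge1/(mB)$. The linear form $\ell(v):=|\xi|^{-2}\,\xi\cdot P^0_Tv$ therefore satisfies $\|\ell\|\le mB^2$ and $\ell(\xi)=1$.

Take $y\in\Lambda'$ with \eqref{E2}, and set $\varphi(t):=\ell(\Phi_{T+t}(y)-x_T)$ and $t_0:=16mB^3\delta$. Then $|\varphi(0)|\le t_0/2$. For large $T$, $|t|\le t_0$ and $0\le k\le2T$ we have
\[
|\Phi_{k+t}(y)-x_k|\le8B\delta+C_0t_0\le r,
\]
and consequently
\[
|\varphi'(t)-1|=|\ell(X(\Phi_{T+t}(y))-\xi)|\le mB^2C_0r\le\tfrac12 .
\]
So $\varphi$ has a zero $t\in[-t_0,t_0]$, and the point $\Phi_t(y)\in\Lambda'$ satisfies \eqref{E3}.

\underline{\it 3$^{rd}$ step:}
Let $y$ and $y'$ both satisfy \eqref{E3}, and put $w_k:=f^k(y)-f^k(y')$. We claim that
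\begin{equation}\label{E4}
|w_T|\le e^{-\lambda T}+2B\,|P^0_Tw_T| .
\end{equation}
With $b_j:=w_j-A(j,j-1)w_{j-1}$, variation of constants gives
\begin{align*}
P^-_kw_k&=A(k,0)P^-_0w_0+\sum_{0<j\le k}A(k,j)P^-_jb_j,\\
P^+_kw_k&=A(k,2T)P^+_{2T}w_{2T}-\sum_{k<j\le2T}A(k,j)P^+_jb_j,\\
P^0_kw_k&=A(k,T)P^0_Tw_T+\sum_{T<j\le k}A(k,j)P^0_jb_j-\sum_{k<j\le T}A(k,j)P^0_jb_j .
\end{align*}
Let $W:=\max_{0\le k\le2T}e^{-\lambda|k-T|}|w_k|$. By \eqref{E1},
\[
|b_j|\le C_0B^{-4}|w_{j-1}|\le C_0e^\lambda B^{-4}We^{\lambda|j-T|}.
\]
The four sums contain at most $3T$ terms in total. By (M3), each term has norm at most $C_0e^\lambda B^{-3}We^{\lambda|k-T|}$. Here we use $|j-T|-|k-j|\le|k-T|$ in the first two lines and $|j-T|\le|k-T|$ in the third. The terms containing $w_0$ and $w_{2T}$ each have norm at most $2rBe^{-\lambda T}e^{\lambda|k-T|}$. Adding the three lines, we obtain
\[
W\le4rBe^{-\lambda T}+B|P^0_Tw_T|+3TC_0e^\lambda B^{-3}W .
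\]
For large $T$ the coefficient of $W$ on the right is at most $1/2$, and $8rB\le1$. As $|w_T|\le W$, this proves \eqref{E4}.

\underline{\it 4$^{th}$ step:}
Choose a point $y$ with \eqref{E3} in each member of $\mathcal G$. The vectors $P^0_T(f^T(y)-x_T)$ lie in the ball of radius $Br\le1/B$ in $F$. Divide this ball into at most $Ce^{d\lambda T}$ sets of diameter at most $e^{-\lambda T}/(2B)$, with $C$ depending only on $d$. By \eqref{E4}, the points $f^T(y)$ corresponding to one of these sets lie within $2e^{-\lambda T}$ of each other. Since $f^T(y)$ belongs to the same component as $y$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{proof2}

We first work in $\R^d$, $d\ge2$. Write $x=(x_1,y)\in\R\times\R^{d-1}$, and put
\[
\eta(x):=\frac{x_1}{|x|},\qquad\theta:=\frac1{8\sqrt d}.
\]
The function $\eta$ is a first integral of the vector field $-x$, with range $[-1,1]$. The next lemma provides a flow that cuts this range into $N$ equal parts and leads each part into its own ball, of radius $\theta N^{-1/d}$. The theorem follows by nesting such flows.

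\begin{lemma}\label{L2}
Let $m\ge2$ be an integer, $N:=m^d$ and $r:=\theta/m$. There are points $b_1,\dots,b_N$ such that the balls $\{|x-b_i|\le3r\}$ are disjoint and lie in the open unit ball, a smooth vector field $Y$ and a smooth function $H$ on $\R^d\setminus\{b_1,\dots,b_N\}$ with $\nabla H\cdot Y\equiv0$, and a smooth function $V$ on $\R^d$, such that:
\begin{itemize}
\item[(i)] $Y(x)=-x$ and $H(x)=\eta(x)$ for $|x|\ge1$.
\item[(ii)] $Y(x)=-(x-b_i)$ and $H(x)=\frac1N\big(2i-N-1+\eta(x-b_i)\big)$ for $0<|x-b_i|\le3r$.
\item[(iii)] $Y$ has exactly $N-1$ zeros, and $\nabla H=\nabla V=0$ at each of them.
\item[(iv)] $V=0$ for $|x|\ge2$, and $V=v_i$ for $|x-b_i|\le r$, with constants $v_1<\dots<v_N$. At all remaining points with $Y\ne0$ we have $\nabla V\cdot Y<0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
\underline{\it Prelude:}
We indicate the dependence on $m$ in Lemma \ref{L2} by a superscript. Fix a smooth function $\tilde\eta$ on $\R^d$ that equals $\eta$ for $|x|\ge1$. In (ii), replace $\eta(x-b_i)$ by $\tilde\eta((x-b_i)/r)$. This turns $H^m$ into a smooth function $\tilde H^m$ on $\R^d$, and $G^m:=\tilde H^m-\tilde\eta$ is supported in the unit ball. Choose integers $m_k\ge2$, $k\ge0$, that tend to infinity so slowly that
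\begin{equation}\label{E5}
\|G^{m_k}\|_{C^d}\le C(k+1)
\end{equation}
for some constant $C$. Put
\[
N_k:=m_k^d,\qquad\rho_k:=\prod_{j<k}\frac\theta{m_j},\qquad\ell_k:=\prod_{j<k}\frac1{N_j}.
\]

Consider words $w=(i_0,\dots,i_{k-1})$ with $1\le i_j\le N_j$, and write $|w|=k$. Starting from $S_\emptyset:=\mathrm{id}$ and $h_\emptyset:=0$, define similarities and numbers by
\[
S_{wi}(x):=S_w\Big(b^{m_k}_i+\frac{\theta}{m_k}x\Big),\qquad h_{wi}:=h_w+(2i-N_k-1)\ell_{k+1}.
\]
Let $D_w$ be the image of the unit ball under $S_w$; it has radius $\rho_k$. Put
\[
\Omega_w:=D_w\setminus\bigcup_iD_{wi},\qquad\mC:=\bigcap_k\bigcup_{|w|=k}D_w .
\]
The sets $\Omega_w$ and $\{|x|>1\}$ partition $\R^d\setminus\mC$. The set $\mC$ is a Cantor set. We identify its points with infinite words and order them lexicographically.

\underline{\it 1$^{st}$ step: the vector field.}
Set $\tilde X:=-x$ and $h:=\eta$ for $|x|>1$. On $\Omega_w$, $|w|=k$, set
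\[
\tilde X:=(S_w)_*Y^{m_k},\qquad h:=h_w+\ell_k\,H^{m_k}\circ S_w^{-1}.
\]
By (i) and (ii), these formulas remain valid on the shell $S_w(\{1<|x|\le3\})$. Hence $\tilde X$ and $h$ are smooth on $\R^d\setminus\mC$, and $\nabla h\cdot\tilde X=0$ there.

Take a locally finite smooth partition of unity $(\psi_j)_{j\ge0}$ on $\R^d\setminus\mC$ such that $\psi_0=1$ for $|x|\ge1$, $\psi_0=0$ near $\mC$, and the other $\psi_j$ have compact support. If the numbers $c_j>0$ decrease fast enough, then
\[
X:=\psi_0\tilde X+\sum_{j\ge1}c_j\psi_j\tilde X
\]
is a $C^\infty$ vector field on $\R^d$. Its zero set is $Z=\mC\cup\Sigma$, where $\Sigma$ is the zero set of $\tilde X$. Each $\Omega_w$ contains finitely many points of $\Sigma$, and at least one. So the points of $\Sigma$ are isolated in $Z$, and $Z=\overline\Sigma$ is compact and totally disconnected.

\underline{\it 2$^{nd}$ step: the first integral.}
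For $|w|=k$, the intervals $[h_{wi}-\ell_{k+1},h_{wi}+\ell_{k+1}]$, $1\le i\le N_k$, subdivide $[h_w-\ell_k,h_w+\ell_k]$ from left to right. For $z\in\mC$ let $h(z)$ be the limit of $h_w$ along the initial words $w$ of $z$. Then $h|_{\mC}$ is nondecreasing with image $[-1,1]$.

We have the pointwise identity
\begin{equation}\label{E6}
h=\tilde\eta+\sum_{k\ge0}g_k,\qquad g_k:=\ell_k\sum_{|w|=k}G^{m_k}\circ S_w^{-1}.
\end{equation}
Indeed, by induction, $\tilde\eta+g_0+\dots+g_{k-1}$ equals $h_w+\ell_k\,\tilde\eta\circ S_w^{-1}$ on each $D_w$ with $|w|=k$, and equals $h$ outside these balls.

The summands of $g_k$ have disjoint supports, so \eqref{E5} gives $\|g_k\|_{C^j}\le C(k+1)\ell_k\rho_k^{-j}$ for $j=0,\dots,d$. Interpolating between consecutive integers, we obtain for $1\le s<d$
\[
\|g_k\|_{C^s}\le C'(k+1)\ell_k\rho_k^{-s}=C'(k+1)\,\theta^{-sk}\prod_{j<k}m_j^{s-d}.
\]
Since $m_j\to\infty$, the right-hand side is summable. Thus \eqref{E6} converges in $C^s$, and $h\in C^s$ for all $1\le s<d$. By (iii), $\nabla h$ vanishes on $\Sigma$, and hence on $Z$. Moreover $\nabla h\cdot X\equiv0$ on $\R^d$.

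\underline{\it 3$^{rd}$ step: the Lyapunov function.}
Let $V_\infty$ be a smooth radial function that vanishes on the unit ball, has positive radial derivative outside it, and equals $\log|x|$ for $|x|\ge3$. Put
\[
\tau_0:=V_\infty+\sum_{k\ge0}\e_k\sum_{|w|=k}V^{m_k}\circ S_w^{-1},
\]
with $\e_k>0$ so small that the series converges with all derivatives. By (iii) and (iv), every term has nonpositive orbital derivative and vanishing gradient on $Z$. The term indexed by $w$ has negative orbital derivative on $\Omega_w\setminus\Sigma$, and $V_\infty$ has negative orbital derivative for $|x|>1$. Therefore
\begin{equation}\label{E7}
\nabla\tau_0=0\ \text{ on }Z,\qquad\dot\tau_0<0\ \text{ on }\R^d\setminus Z .
\end{equation}
At $z=(i_0,i_1,\dots)\in\mC$ we have $\tau_0(z)=\sum_k\e_kv^{m_k}_{i_k}$. If the $\e_k$ decrease fast enough, $\tau_0$ is thus strictly increasing on $\mC$, and so is $\tau_0+h$. A continuous injective image in $\R$ of a compact totally disconnected set is nowhere dense. This applies to $\tau_0(\mC)$ and $(\tau_0+h)(\mC)$.

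It remains to separate the values on $\Sigma=\{\sigma_1,\sigma_2,\dots\}$. Choose smooth functions $\chi_j$ with disjoint compact supports such that $\chi_j=1$ near $\sigma_j$ and $Z\cap\supp\chi_j=\{\sigma_j\}$. Set
\[
\tau:=\tau_0+\sum_j\delta_j\chi_j .
\]
The set $\supp\nabla\chi_j$ is compact and disjoint from $Z$. Hence $\tau$ is smooth and satisfies \eqref{E7} as long as each $\delta_j$ lies in a sufficiently small interval around $0$. Within these intervals choose the $\delta_j$ successively so that
\[
\tau(\sigma_j)\notin\tau(\mC\cup\{\sigma_1,\dots,\sigma_{j-1}\}),
\]
and so that the same holds with $\tau+h$ in place of $\tau$. At each stage only a nowhere dense set of values of $\delta_j$ is excluded. Now $\tau$ and $\tau+h$ are both injective on $Z$, so both map $Z$ onto nowhere dense sets. Both satisfy \eqref{E7}, and their orbital derivatives agree.

If $n>d$, we pass to $\R^d\times\R^{n-d}$, with coordinates $(x,x')$, and replace $X$, $\tau$, $h$, $Z$ by $(X(x),-x')$, $\tau(x)+|x'|^2$, $h(x)$, $Z\times\{0\}$. The properties just listed persist.

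\underline{\it 4$^{th}$ step: the chain recurrent set.}
The sets $K_b:=\{\tau\le b\}$ are compact, so forward orbits are relatively compact. Let $b\notin\tau(Z)$ and $T>0$. Then $\tau<b$ on the compact set $\Phi_T(K_b)$. Hence there is $b'<b$ with $\Phi_t(K_b)\subset K_{b'}$ for all $t\ge T$. For a small constant $\e$, no $(\e,T)$-chain can therefore leave $K_b$.

Two distinct points of $Z$ are separated by such a set $K_b$, so they are not equivalent. If $p\notin Z$, choose $b\notin\tau(Z)$ with $\tau(\Phi_T(p))<b<\tau(p)$. For small $\e$, every $(\e,T)$-chain starting at $p$ enters $K_b$ in its first step and cannot return to $p$. Thus $\mR_X=Z$, the components are single equilibria, and $X$ is dissipative. By the third step, $\tau$ and $\tau+h$ satisfy Definition \ref{D2}.

Each equilibrium has at least $n-d$ negative exponents, so $d(X)\le d$. If $d(X)\le d-1$, then Theorem \ref{T1} with $s=d-\frac12$ would force $h$ to be constant. Hence $d(X)=d$.
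\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
\underline{\it Prelude:}
We start from the field of $N$ equal point charges on a line and its classical first integral, the sum of the cosines of the polar angles seen from the charges \cite{Max}. We then bring both into the required form near the charges and near infinity.

Put $q:=|y|^2$. Call a function $G$ on an open subset of $\R^d$ \emph{admissible} if it is a smooth function of $(x_1,q)$ with $\partial_1G=0$ on the axis $\{q=0\}$. Then
\[
Y_G:=\Big(2\partial_qG,\;-\frac{\partial_1G}{q}\,y\Big)
\]
is a smooth vector field, because near the axis
\begin{equation}\label{E8}
q^{-1}\partial_1G(x_1,q)=\int_0^1(\partial_q\partial_1G)(x_1,tq)\,dt .
\end{equation}
Since $\nabla G=(\partial_1G,2\partial_qG\,y)$, we have $\nabla G\cdot Y_G=0$, and $\nabla G=0$ on the axis. Translations along the axis and dilations commute with $G\mapsto Y_G$ up to a positive factor. A direct computation gives $Y_\eta=-x/|x|^3$.

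\underline{\it 1$^{st}$ step:}
Let $a_i:=(i,0)$ for $1\le i\le N$, and set
\[
H_0(x):=\sum_i\eta(x-a_i),\qquad V_0(x):=-\sum_i\frac1{|x-a_i|}.
\]
Then $Y_{H_0}=-\nabla V_0$. Its $y$-component is $-y\sum_i|x-a_i|^{-3}$, so all its zeros lie on the axis. There its first component is $-\sum_i\operatorname{sign}(x_1-i)(x_1-i)^{-2}$. This has no zero outside $[1,N]$, and it increases strictly from $-\infty$ to $\infty$ on each interval $(i,i+1)$, $1\le i<N$. Hence $Y_{H_0}$ has exactly $N-1$ zeros. At these zeros $\nabla H_0=\nabla V_0=0$, and elsewhere $\nabla V_0\cdot Y_{H_0}<0$.

\underline{\it 2$^{nd}$ step:}
As $\e\to0$, each of the rescaled pairs
\[
\big(H_0(a_i+\e x)-(2i-N-1),\ \e V_0(a_i+\e x)\big),\qquad
\Big(\frac{H_0(x/\e)}N,\ \frac{V_0(x/\e)}{N\e}\Big)
\]
converges to $(\eta,-1/|x|)$ on $\{1/2\le|x|\le3\}$, uniformly with all derivatives in $(x_1,q)$. For small $\e$ the first entries are equal to $\eta$ on the part of the axis in this region.

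Interpolate between each pair and its limit across $\{1\le|x|\le2\}$, using a fixed cut-off function of $|x|^2$. We use the limit on the inner side for the pairs at the points $a_i$, and on the outer side for the last pair. Each interpolated pair $(G,W)$ has $G$ admissible and still converges to $(\eta,-1/|x|)$. In view of \eqref{E8}, $\nabla W\cdot Y_G\to-|x|^{-4}$ uniformly on $\{1\le|x|\le2\}$.

Fix a small $\e$ and undo the rescalings. We obtain an admissible function $H_1$ and a smooth function $V_1$ on $\R^d\setminus\{a_1,\dots,a_N\}$ with
\begin{align*}
(H_1,V_1)&=\big(2i-N-1+\eta(x-a_i),\,-1/|x-a_i|\big)&&\text{near }a_i,\\
(H_1,V_1)&=\big(N\eta(x),\,-N/|x|\big)&&\text{for large }|x|.
\end{align*}
They agree with $H_0$ and $V_0$ near the $N-1$ zeros of $Y_{H_0}$, and $\nabla V_1\cdot Y_{H_1}<0$ at all points other than these zeros.

\underline{\it 3$^{rd}$ step:}
Divide the cube $[-4\theta,4\theta]^d\subset\{|x|\le1/2\}$ into $m^d$ equal cubes, and let $b_1,\dots,b_N$ be their centres. The small cubes have side $8r$, so the balls $\{|x-b_i|\le3r\}$ are disjoint and lie in the open unit ball.

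Apply a dilation after which the region where the formula for large $|x|$ holds contains $\{|x|\ge1/2\}$. Then apply a diffeomorphism, supported in the open unit ball, that maps a small ball around the $i$th charge onto $\{|x-b_i|\le3r\}$ by a translation and a positive dilation. Such a diffeomorphism exists because $d\ge2$: move the charges one at a time along arcs that avoid the other charges, by isotopies that are translations near the moving point, and finally expand radially around each $b_i$.

Transport $Y_{H_1}$, $H_1/N$ and $V_1$ by these two maps. After multiplying the vector field by a suitable positive function, we obtain $Y$, $H$ and a function $V_2$ that satisfy (i)--(iii), with $\nabla V_2\cdot Y<0$ wherever $Y\ne0$.

On $\{0<|x-b_i|\le3r\}$ the function $V_2$ depends only on $|x-b_i|$, and on $\{|x|\ge1\}$ it depends only on $|x|$. In both cases the radial derivative is positive. Change these radial profiles, away from $|x-b_i|=3r$ and $|x|=1$, so that they become constant for $|x-b_i|\le r$ and for $|x|\ge2$ and keep a positive derivative elsewhere. The constants on the small balls can be any sufficiently negative numbers, so we can take them increasing in $i$. Subtracting the value on $\{|x|\ge2\}$ gives a function $V$ that also satisfies (iv).
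\end{proof}

\section{Conclusions}\label{concl}

For a dissipative system on a connected open subset of $\R^n$, the equation $\dot\tau=g$ on the whole phase space has at most one solution, up to constants, among complete $C^n$-Lyapunov functions. If the vector field is $C^{1+\alpha}$, the same holds in $C^s$ for all $s\ge1$ above the neutral dimension $d(X)$. The smoothness needed to single out a solution therefore does not grow with the number of variables as long as the number of zero Lyapunov exponents stays bounded. For every neutral dimension $d\ge2$, uniqueness can fail in all classes $C^s$ with $1\le s<d$, even when $X$ and $g$ are $C^\infty$. Whether uniqueness always holds at $s=d(X)$ when $1\le d(X)<n$ remains open; our covering argument loses an arbitrarily small power of the radius and does not reach this case.

\end{document}
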